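# The Critical Noise Exponent of Spatially-Coupled Orthogonal and Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations by Wen and Wong show that the noisy thresholds of compressed sensing depend on the matrix ensemble. We ask how low these thresholds can go when the block sizes and the coupling matrix are free. For complex Bernoulli-Gaussian signals of fixed density $\rho$, the answer is governed by the zero $a\in(0,1)$ of a Mellin transform of the scalar mean-square error. At rate $\rho+\delta$ with small $\delta$, a partial Fourier or Gaussian matrix with power-law column gains has noise sensitivity $O(\delta^{-1/a})$. No block design of bounded power has a better exponent. For orthogonal blocks we prove this for the error given by the Wen–Wong free entropy. For Gaussian blocks we also prove it for the true Bayes error, up to logarithmic factors. For arbitrary matrices of bounded power, we prove the lower bound $\delta^{1-1/a}$ on the true sensitivity, again up to logarithmic factors.

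## I. Introduction

Compressed sensing recovers a sparse vector of length $N$ from $M=\alpha N$ linear measurements. If a fraction $\rho$ of the entries is nonzero and continuously distributed, every rate $\alpha>\rho$ allows a mean-square error (MSE) proportional to the noise variance $\sigma^2$ [2]. Spatially-coupled matrices let belief propagation (BP) work at these rates, with Gaussian blocks [3], [4] or orthogonally invariant ones [5].

These results do not determine how small the noise must be as $\alpha$ approaches $\rho$. For real i.i.d. matrices, Reeves and Gastpar [6] showed that accurate support recovery needs $\alpha-\rho$ of order $1/\log(1/\sigma^2)$. Their bounds for arbitrary matrices, at fixed distortion, vanish as $\sigma\to0$. The decoder of Wu and Verdú has a Lipschitz constant exponential in $1/(\alpha-\rho)$ [2, Remark 6], and they leave the performance of the best linear encoder open.

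Wen and Wong [1] derived the replica free entropy of matrices made of orthogonal blocks, with arbitrary block sizes and coupling matrix. They found the Bayes-optimal threshold $\alpha_{\sf c}(\sigma)$ to be lower than its Gaussian counterpart, and remarked that orthogonal blocks call for their own design. So $\alpha_{\sf c}$ is a property of the ensemble, and a question follows. *Over all block sizes and coupling matrices, what is the lowest noisy threshold, and is it of lower order for orthogonal blocks?*

In this paper we answer the question for the formulas of [1] and complex Bernoulli-Gaussian signals. The smallest $\delta$ for which some block design of bounded power and rate $\rho+\delta$ has MSE at most $\delta$ is of order

$$\sigma^{2a/(1+a)},\qquad\text{where}\quad\int_0^\infty\varsigma^{a-1}\big(\varsigma\,\mathsf{mmse}(\varsigma)-\rho\big)\,d\varsigma=0. \tag{1}$$

The order is the same for orthogonal and Gaussian blocks, and the same for BP and the Bayes-optimal fixed point. We also prove an achievability result and two converses for the actual estimation problem, with no replica assumption.

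Unequal powers are a known aid to iterative decoding in CDMA [7] and superposition codes [8]. Our algorithm is that of [9], analyzed through [10]. The potential below is the expectation-consistent free energy of [11], and our converses are weighted area arguments in the spirit of [12]. To our knowledge, the exponent and the converses are new.

## II. Problem Formulation

Consider $\mathbf y=\mathbf A\mathbf x+\sigma\mathbf z$, where $\mathbf z$ is standard complex Gaussian and $\mathbf A$ is known and independent of $(\mathbf x,\mathbf z)$. The entries $x_n=b_ng_n$ are independent, with $b_n\sim\text{Bernoulli}(\rho)$ and $g_n\sim\mathcal{CN}(0,1)$ independent. Put $s=\sigma^{-2}$. Logarithms are natural, and the positive constants $c,C,\delta_0$ depend only on $\rho\in(0,1)$.

Let $\mathsf M(s)$ be the true minimum MSE per entry, and let $\mathcal H(s)=H(\mathbf b\mid\mathbf y,\mathbf A)/N$. The *noise sensitivity* of a sequence of matrices that does not depend on $\sigma$ is

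$$\zeta=\sup_{s>0}\ s\limsup_{N\to\infty}\mathsf M(s).$$

A *block design* has $L_c$ column blocks of relative sizes $\gamma_p$ and $L_r$ row blocks of relative sizes $m_q$, with $\sum_p\gamma_p=1$ and $\sum_qm_q=\alpha$. The entries of block $(q,p)$ have variance $J_{q,p}/N$. These parameters are fixed as $N\to\infty$ and satisfy the power constraint

$$\sum_{q,p}m_q\gamma_pJ_{q,p}\le1 .$$

The blocks are independent, and are either Gaussian ($\kappa=0$) or row-orthogonal ($\kappa=1$). In the second case $m_q\le\gamma_p$ whenever $J_{q,p}>0$. We write $\langle f\rangle=\sum_p\gamma_pf_p$.

Let $\mathsf{mmse}(\varsigma)$ and $i(\varsigma)$ be the minimum MSE and the mutual information of the scalar channel $r=\sqrt\varsigma\,x+z$. With $\varsigma_p=\sum_q\varsigma_{q,p}$ and $\varepsilon_p=\mathsf{mmse}(\varsigma_p)$, the fixed-point equations of [1] read

$$\Lambda_{q,p}=\frac1{\varepsilon_p}-\kappa\varsigma_{q,p},\qquad \frac1{t_q}=\sigma^2+\sum_l\frac{\gamma_lJ_{q,l}}{\Lambda_{q,l}},\qquad \varepsilon_p\varsigma_{q,p}=\frac{m_qt_qJ_{q,p}}{\Lambda_{q,p}}. \tag{2}$$

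At a fixed point, the free entropy of [1] equals $-\alpha-\langle i(\varsigma)\rangle-\Gamma$, where

$$\Gamma=\sum_qm_q\log\frac s{t_q}+\sum_{q,p}\gamma_p\,\ell_\kappa(\varepsilon_p\varsigma_{q,p}),\qquad \ell_1(w)=\log(1-w),\quad\ell_0(w)=-w.$$

Let $\varsigma^*$ be a fixed point of largest free entropy, and put $E^*=\langle\mathsf{mmse}(\varsigma^*)\rangle$. This is the replica prediction for the Bayes-optimal MSE. Summing the last equation of (2) gives

$$\langle\varepsilon\varsigma\rangle=\alpha-\sigma^2\sum_qm_qt_q. \tag{3}$$

## III. Analytical Result

We begin with the scalar channel. Put

$$h(\varsigma)=H(b\mid r),\qquad h_0=h(0),\qquad u(\varsigma)=\frac\rho{1+\varsigma},\qquad D(\varsigma)=\varsigma\,\mathsf{mmse}(\varsigma)<1 .$$

Here $u$ is the MSE of an oracle that knows $b$. We have $i=\rho\log(1+\varsigma)+h_0-h$ and $i'=\mathsf{mmse}$ [13]. Therefore

$$\mathsf{mmse}=u-h',\qquad D=\rho-u+\chi,\qquad\text{where }\chi=-\varsigma h'\ge0.$$

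We also use

$$\Lambda(\varsigma)=\frac1{\mathsf{mmse}(\varsigma)}-\varsigma\ \le\ \Lambda_o(\varsigma)=\frac1{u(\varsigma)}-\varsigma=\frac{1+(1-\rho)\varsigma}\rho .$$

Both equal $1/\rho$ at zero. Moreover $\Lambda'>0$ for $\varsigma>0$, because $-\mathsf{mmse}'\ge\mathsf E\,\mathrm{Var}(x|r)^2$ [14] and the posterior variance is not constant.

**Proposition 1.** *The integral equation in (1) has a unique root $a\in(0,1)$. Define*

$$\phi=ah-u,\qquad\psi(\varsigma)=-\int_0^1\theta^{a-1}\phi(\theta\varsigma)\,d\theta .$$

*Then*

$$\frac{h_0}{1+\varsigma}\le h\le C(\chi+u),\qquad h\le\frac{C\log^2(2+\varsigma)}{1+\varsigma},\qquad 0\le\psi\le Ch, \tag{4}$$

$$\phi+a\psi=-\varsigma\psi'\ge0,\qquad a\int_0^1\theta^{a-1}D(\theta\varsigma)\,d\theta\le\rho. \tag{5}$$

*Proof.* Let $\beta=1/(1+\varsigma)$. The joint densities of $w=|r|^2$ with $b=1$ and $b=0$ are $f_1=\rho\beta e^{-\beta w}$ and $f_0=(1-\rho)e^{-w}$. Thus $h=\int_0^\infty G(f_1,f_0)\,dw$, where

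$$G=f_1\log(1+f_0/f_1)+f_0\log(1+f_1/f_0).$$

The function $G$ is increasing in each argument and homogeneous of degree one. Hence

$$(1+\varsigma)h=\int G\big(\rho e^{-\beta w},f_0/\beta\big)\,dw$$

is strictly increasing in $\varsigma$.

For $0<\nu\le1/2$ we have $G\le2f_1^{1-\nu}f_0^\nu/\nu$, so $h\le2\beta^{1-\nu}/\nu^2$. Taking $\nu=1/\log(1+\varsigma)$ for large $\varsigma$ gives the logarithmic upper bound. Conversely,

$$\chi=(\varsigma\beta)^2\int w\,\frac{f_0f_1}{f_0+f_1}\,dw\ \ge\ c\beta\log^2(1+\varsigma)\qquad(\varsigma\ge1),$$

since $f_0,f_1\ge c\beta$ for $w\le\log(1+\varsigma)$. This gives $h\le C(\chi+u)$. Integrating $\chi/\varsigma$ shows that $h$ has the exact order $\log^2(2+\varsigma)/(1+\varsigma)$.

By integration by parts, (1) is equivalent to $\int_0^\infty\varsigma^{a-1}\phi\,d\varsigma=0$. This says $a\,\mathsf E_a[(1+\varsigma)h]=\rho$, where $\mathsf E_a$ refers to the density proportional to $\varsigma^{a-1}/(1+\varsigma)$. This law increases stochastically with $a$ and escapes to infinity as $a\to1$. The left side therefore increases continuously from $0$ to $\infty$, and the root is unique.

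Since $\phi=(a(1+\varsigma)h-\rho)/(1+\varsigma)$, it is negative and increasing up to some $\varsigma_0$, and positive afterwards. On $[0,\varsigma_0]$, the definition of $\psi$ gives $\psi\ge0$ and $\psi'\le0$.

Beyond $\varsigma_0$, use $\psi(\varsigma)=\int_1^\infty\theta^{a-1}\phi(\theta\varsigma)\,d\theta$, which gives $0\le\psi\le Ch$. The identity $\phi+a\psi=-\varsigma\psi'$ follows from the definition, and gives $\psi'\le0$ there too. A last integration by parts yields

$$\int_0^1\theta^{a-1}(D(\theta\varsigma)-\rho)\,d\theta=-h-\psi\le0.\qquad\blacksquare$$

Next we turn the free entropy into a potential. For a positive vector $\Lambda$, consider (2) with $\varepsilon_p$ replaced by $k_p=1/(\Lambda_p+\varsigma_p)$. Denote the resulting $\varsigma_p$ by $T_p(\Lambda,s)$, and put $\Psi(\Lambda,s)=\Gamma-\langle\log k\rangle$. Define

$$U(\varsigma,s)=\Psi(\Lambda(\varsigma),s)+\langle i(\varsigma)+\log\mathsf{mmse}(\varsigma)\rangle,$$

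$$U_o(\varsigma,s)=\Psi(\Lambda_o(\varsigma),s)+\langle\rho\log(1+\varsigma)+\log u(\varsigma)\rangle .$$

**Proposition 2.** *For every block design the following hold.*

1. *The solution defining $T$ is unique. The map $T$ is nondecreasing and jointly concave in $(\Lambda,s)$, is bounded in $\Lambda$, and extends by $T(\Lambda,0)=0$.*
2. *$\partial\Psi/\partial\Lambda_p=\gamma_pk_p$ and $s\,\partial_s\Psi=\langle kT\rangle\le\alpha$. The quantity $\langle kT\rangle$ is nonincreasing in $\Lambda$.*
3. *If $\Lambda'\le\Lambda$ or $\Lambda'\ge\Lambda$ entrywise, and $T=T(\Lambda,s)$, then*
$$\Psi(\Lambda',s)\le\Psi(\Lambda,s)+\Big\langle\log\frac{\Lambda'+T}{\Lambda+T}\Big\rangle. \tag{6}$$
4. *The point $\varsigma^*$ minimizes $U(\cdot,s)$ over $[0,\infty)^{L_c}$. The oracle equation $\varsigma=T(\Lambda_o(\varsigma),s)$ has a unique solution $\varsigma^o$, which minimizes $U_o(\cdot,s)$.*

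*Proof.* The equations can be written as

$$\varsigma_{q,p}=\frac{m_qJ_{q,p}}{1/s+\sum_l(\gamma_l-\kappa m_q1_{l=p})J_{q,l}/\Lambda_{q,l}},\qquad\Lambda_{q,l}=\Lambda_l+\varsigma_l-\kappa\varsigma_{q,l}.$$

The right side is a weighted harmonic mean of linear forms with nonnegative coefficients. It is thus nondecreasing, concave and at most $sm_qJ_{q,p}$. Iteration from zero increases to a solution that inherits these properties.

For uniqueness, drop the coordinates that vanish identically. A nondecreasing concave map $f$ with $f(0)>0$ has at most one fixed point. Indeed, let $v,v'$ be fixed, and suppose the largest $\theta$ with $\theta v\le v'$ is below one. Then $v'\ge\theta v+(1-\theta)f(0)$, a contradiction. Since $\Lambda_o$ is affine, the same reasoning gives existence and uniqueness of $\varsigma^o$.

For $\kappa=1$,

$$\Psi=\sum_qm_q\log\Big(1+s\sum_l\frac{\gamma_lJ_{q,l}}{\Lambda_{q,l}}\Big)+\Big\langle\sum_q\log\Lambda_{q,\cdot}+(L_r-1)\log k\Big\rangle .$$

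At the solution, its partial derivative in each $\Lambda_{q,p}$ is $\gamma_pk_p$. Each $\varsigma_{q,p}$ enters $L_r-1$ of these variables, so the expression is stationary in $\varsigma_{q,p}$. For $\kappa=0$,

$$\Psi=\sum_qm_q\log\Big(1+s\sum_l\gamma_lJ_{q,l}k_l\Big)+\langle k\Lambda-1-\log k\rangle,$$

which is stationary in $k$. The solution is concave, hence locally Lipschitz, so only the explicit dependence on $(\Lambda,s)$ contributes to the derivatives. Together with (3) and the monotonicity of $t_q$ in $\Lambda$, this proves item 2. Integrating $\gamma_pk_p$ along the segment from $\Lambda$ to $\Lambda'$, and using the monotonicity of $T$, proves (6).

Finally, $\partial U/\partial\varsigma_p=\gamma_p\Lambda'(\varsigma_p)(k_p-\mathsf{mmse}(\varsigma_p))$. For $\varsigma_p>0$ this has the sign of $\varsigma_p-T_p$. As $T$ is bounded, $U$ has a minimizer, and every minimizer is a fixed point. At fixed points the free entropy is $-\alpha-U$. The argument for $U_o$ is the same. ∎

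The recursion of [1] is monotone for the same reasons. Started from zero, as BP is, it reaches the least fixed point, whose MSE is at least $E^*$.

We now give the design. For $0<\delta\le(1-\rho)/2$, put $\alpha=\rho+\delta$ and

$$J_p=\max(p/L,\ \delta/4)^{1/a},\qquad p=1,\dots,L,$$

where $L\ge2$ is large enough that $(1+4/(\delta L))^{1/a}/(1-1/L)\le1+\delta/4$.

**Proposition 3.**

1. *Take $L_r=L_c=L$, equal block sizes and $J_{q,p}=J_p$. For both kinds of blocks and every $\sigma$, every fixed point of (2) has MSE at most $C\sigma^2\delta^{-1/a}$.*
2. *Let $\mathbf A=\mathbf O\,\mathrm{diag}(\sqrt{J_{p(n)}})$, with i.i.d. uniform labels $p(n)$. Let $\mathbf O$ keep each row of the unitary DFT matrix independently with probability $\alpha$. Then $\zeta\le C\delta^{-1/a}$. This error is attained with a number of FFTs independent of $N$. The bound on $\zeta$ also holds when $\mathbf O$ has $\lfloor\alpha N\rfloor$ rows and is Haar row-orthogonal or i.i.d. $\mathcal{CN}(0,1/N)$.*

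*Proof.* For $\lambda\ge1$ we have $D(\lambda\varsigma)\le\lambda D(\varsigma)\le D(\varsigma)+\lambda-1$. Write $p=\lceil Lw\rceil$ with $w$ uniform on $(0,1)$, and compare $J_p$ with $w^{1/a}$ when $w\ge\delta/4$. By (5), for every $\tau>0$,

$$J_p\tau\le\varsigma_p\le\frac{J_p\tau}{1-1/L}\ \ \forall p\quad\Longrightarrow\quad\langle D(\varsigma)\rangle\le\int_0^1D(w^{1/a}\tau)\,dw+\frac\delta2\le\alpha-\frac\delta2. \tag{7}$$

Also $\langle1/J\rangle\le C\delta^{1-1/a}$.

*Item 1.* By uniqueness in Proposition 2, a fixed point has $\varsigma_{q,p}=\varsigma_p/L$ and $t_q=t$. With $\tau=\alpha t$, equation (2) gives $\varsigma_p(1-\kappa D(\varsigma_p)/L)=J_p\tau$. Then (3) and (7) give $\sigma^2\tau\ge\delta/2$. The MSE is at most $\langle1/J\rangle/\tau$, as required.

*Item 2.* Put $\mathbf w=\mathrm{diag}(\sqrt{J_{p(n)}})\mathbf x$ and $\bar D_t=\langle D(J\tau_t)\rangle$. Start from $\mathbf f^0=0$ and $V_0=\rho\langle J\rangle$, and iterate

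$$\mathbf r^t=\mathbf f^t+\frac{\mathbf O^*(\mathbf y-\mathbf O\mathbf f^t)}\alpha,\qquad\mathbf f^{t+1}=\frac{\hat{\mathbf w}^t-\bar D_t\mathbf r^t}{1-\bar D_t},$$

$$\frac1{\tau_t}=\frac{(1-\alpha)V_t+\sigma^2}\alpha,\qquad V_{t+1}=\frac{\bar D_t}{(1-\bar D_t)\tau_t}.$$

Here $\hat w_n^t$ is the posterior mean of $w_n$ given its label and $r_n^t$, computed for Gaussian noise of variance $1/\tau_t$. It is Lipschitz in $r_n^t$. With $\mathbf W=\mathbf I-\mathbf O^*\mathbf O/\alpha$ and a standard Gaussian $\mathbf z'\in\mathbb C^N$, we may write

$$\mathbf r^t-\mathbf w=\mathbf W(\mathbf f^t-\mathbf w-\sigma\mathbf z')+\sigma\mathbf z'.$$

We use the following form of [10, Theorem 2].

> Let $B_j$ be finitely many real $N\times N$ matrices of bounded norm. Suppose all entries of $B_j$ and of $B_jB_{j'}^{\sf T}-\Omega_{jj'}I$ are $O(N^{-1/2+\epsilon})$ for every $\epsilon>0$. Let $S$ be diagonal with i.i.d. random signs, and let $g^j=SB_jS\,F_j(g^1,\dots,g^{j-1};\mathsf a)$. The side information $\mathsf a$ has i.i.d. sub-Gaussian rows. Each $F_j$ acts entrywise and is continuous, polynomially bounded and uniformly Lipschitz in the $g$'s. Let $Z$ be centered Gaussian, independent of $\mathsf a$, with $\mathsf EZ_jZ_{j'}=\Omega_{jj'}\mathsf EF_jF_{j'}$. If $\mathsf EZ_{j'}F_j=0$ for all $j'<j$, then the empirical law of $(g,\mathsf a)$ converges in probability, with second moments, to that of $(Z,\mathsf a)$.

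By circular symmetry, we may conjugate $\mathbf W$ by a diagonal matrix of i.i.d. uniform phases, which also supplies $S$. The entries of $\mathbf W$ are almost surely $O(N^{-1/2+\epsilon})$, by Hoeffding's inequality for the DFT and by concentration on the sphere for Haar matrices. Hoeffding's inequality over the phases gives the same bound for $\mathbf W\mathbf W^{\sf T}$. Moreover,

$$\mathbf W\mathbf W^*=\tfrac{1-\alpha}\alpha\mathbf I+(2-\tfrac1\alpha)\mathbf W .$$

So $\Re\mathbf W$ and $\Im\mathbf W$ meet the hypotheses, with $\Omega=\frac{1-\alpha}{2\alpha}I_2$. Each complex step consists of four real steps, and $\mathsf a=(x,J,z')$.

Inductively, in the limit $r^t-w$ is $\mathcal{CN}(0,1/\tau_t)$ and independent of $(x,J)$. We have

$$\mathsf E(\hat w^t-w)\overline{(r^t-w)}=\mathsf E|\hat w^t-w|^2=\bar D_t/\tau_t .$$

It follows that $f^{t+1}-w$ has variance $V_{t+1}$. Using circular symmetry, it is also uncorrelated with the real and imaginary parts of $r^t-w$. By Gaussian regression it is then uncorrelated with $z'$ and with all earlier $Z_j$, which closes the induction.

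By (7),

$$1/\tau_{t+1}\le\sigma^2/\alpha+(1-\delta/2)/\tau_t .$$

After finitely many steps, the estimate $\hat w_n^t/\sqrt{J_{p(n)}}$ has limiting error at most $\langle1/J\rangle/\tau_t\le C\sigma^2\delta^{-1/a}$. Projecting it onto the ball of radius $\sqrt N$ turns this into a bound in expectation.

A Gaussian $\mathbf O$ is $(\mathbf O\mathbf O^*)^{1/2}$ times a Haar row-orthogonal matrix, and its least singular value tends to $1-\sqrt\alpha$. It can therefore simulate the Haar model with noise variance $C\sigma^2$. ∎

The main result is that no block design improves on this exponent. Define

$$\widehat{\mathcal H}=h_0+U_o(\varsigma^o,s)-U(\varsigma^*,s),$$

the replica counterpart of $\mathcal H$.

**Proposition 4.** *Let $\delta\ge0$ and $\sigma\le1$. Every block design of rate $\alpha\le\rho+\delta$, orthogonal or Gaussian, satisfies*

$$c\,\sigma^{2a/(1+a)}\le\delta+\widehat{\mathcal H}\le C(\delta+E^*).$$

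*In particular, $\sup_\sigma E^*/\sigma^2\ge c\,\delta^{-1/a}$ for $0<\delta\le\delta_0$.*

*Proof.* *Step 1: the upper bound.* Apply (6) with $\Lambda=\Lambda(\varsigma^*)$ and $\Lambda'=\Lambda_o(\varsigma^*)$. This gives

$$U_o(\varsigma^o,s)\le U_o(\varsigma^*,s)\le U(\varsigma^*,s)-h_0+\langle h(\varsigma^*)\rangle .$$

By (3), $\langle\chi(\varsigma^*)\rangle\le\delta+\langle u(\varsigma^*)\rangle\le\delta+E^*$. Hence (4) yields $\widehat{\mathcal H}\le C(\delta+E^*)$.

*Step 2: a ray of competitors.* For $0<\theta\le1$, put $v=\theta\varsigma^o$ and

$$Q(\theta)=U(v,s)-U(\varsigma^*,s)\ge0,\qquad\xi=T(\Lambda_o(v),\theta s)-v,\qquad\omega=\frac\xi{v(1+u\xi)} .$$

Scalar functions are evaluated at $v$, and $\omega=0$ wherever $\xi=0$. Each $\xi_p$ is concave in $\theta$ and vanishes at $0$ and $1$. So $\xi_p\ge0$, and $\xi_p/\theta$ is nonincreasing. Since $1/\omega=v/\xi+vu$, each $\omega_p$ is nonincreasing in $\theta$. Also $\omega v\le1/u$ is bounded.

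Proposition 2 gives $U(v,s)\le U(v,\theta s)+\alpha\log(1/\theta)$. Apply (6) at signal-to-noise ratio $\theta s$, with $\Lambda=\Lambda_o(v)$ and $\Lambda'=\Lambda(v)$. Writing $Y(\theta)=U_o(v,\theta s)$, we obtain

$$U(v,\theta s)\le Y(\theta)+h_0-\Big\langle h-\log\frac{1+\xi\,\mathsf{mmse}}{1+\xi u}\Big\rangle\le Y(\theta)+h_0-\langle h+\omega vh'\rangle .$$

At $(\Lambda_o(v),\theta s)$ we have $k=u/(1+u\xi)=u+\rho\,\omega vu'$. Item 2 of Proposition 2 then gives

$$\theta Y'(\theta)=1-\frac{\langle k\rangle}\rho-(1-\rho)\Big\langle\frac v{1+v}\Big\rangle=\rho-\langle u+\omega vu'\rangle .$$

Combining these facts,

$$Q(\theta)\le\widehat{\mathcal H}+\delta\log\frac1\theta-\langle h+\omega vh'\rangle+\int_\theta^1\langle u+\omega vu'\rangle\frac{d\theta'}{\theta'}, \tag{8}$$

where the integrand is evaluated at $\theta'$.

Put $\eta=\delta+\widehat{\mathcal H}$. At $\theta=1$, (8) gives $\langle h(\varsigma^o)\rangle\le\widehat{\mathcal H}$. By (4), $\langle u(\varsigma^o)+\psi(\varsigma^o)\rangle\le C\eta$.

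*Step 3: the Mellin average.* Multiply (8) by $a\theta^{a-1}$ and integrate:

$$a\int_0^1\theta^{a-1}Q\,d\theta\le\widehat{\mathcal H}+\frac\delta a+\langle\psi(\varsigma^o)\rangle-\Big\langle\int_0^1\theta^{a-1}\omega\,v\phi'(v)\,d\theta\Big\rangle .$$

For every $\theta_1\le1$, integration by parts and (5) give

$$\int_0^{\theta_1}\theta^{a-1}v\phi'(v)\,d\theta=\theta_1^a\,(\phi+a\psi)(\theta_1\varsigma^o)\ge0 .$$

The nonincreasing function $\omega_p$ is a positive mixture of indicators of such intervals. The last bracket is therefore nonnegative, and

$$a\int_0^1\theta^{a-1}Q(\theta)\,d\theta\le C\eta. \tag{9}$$

*Step 4: the origin is far from optimal.* We may assume $\langle u(\varsigma^o)\rangle\le\rho/2$, since otherwise $\eta\ge c$. Let $\tau=T(\Lambda(0),s)$. By item 2 of Proposition 2,

$$\Big\langle\frac{\rho\tau}{1+\rho\tau}\Big\rangle\ge\langle\varsigma^ou(\varsigma^o)\rangle\ge\frac\rho2 .$$

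So the blocks with $\tau_p\ge1/4$ have total size at least $\rho/4$. By (6),

$$U(0,s)-U(\tau,s)\ge\langle\log(1+\rho\tau)-i(\tau)\rangle\ge c,$$

because the function in brackets is strictly increasing from zero. Since $\Psi$ increases with $\Lambda$ and $\mathsf{mmse}\ge u$, we also have $U(v,s)\ge U(0,s)-\langle\log(1+v)\rangle$. Thus

$$Q(\theta)\ge c-\langle\log(1+\theta\varsigma^o)\rangle. \tag{10}$$

*Step 5: the power constraint.* The point $\varsigma^o$ solves (2) with $\varepsilon_p=u(\varsigma_p^o)$. At this point, (3) gives $\sum_qm_qt_q\le Cs\eta$. Also $\varepsilon_p\Lambda_{q,p}\ge1-\rho$, so $\varsigma_{q,p}\le m_qt_qJ_{q,p}/(1-\rho)$.

Call row block $q$ light if $\sum_p\gamma_pJ_{q,p}\le K$, and heavy otherwise. Split $\varsigma^o=\varsigma^{\rm light}+\varsigma^{\rm heavy}$ accordingly. Then

$$\langle\varsigma^{\rm light}\rangle\le CKs\eta,\qquad\langle u(\varsigma^o)\varsigma^{\rm heavy}\rangle\le\sum_{q\text{ heavy}}m_q\le\frac1K .$$

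If $\varsigma_p^o\ge w\ge1$, then either $\varsigma_p^{\rm light}\ge w/2$ or $u(\varsigma_p^o)\varsigma_p^{\rm heavy}\ge\rho/4$. Put $B=1+s\eta$ and take $K=\sqrt{w/B}$. By Markov's inequality, the blocks with $\varsigma_p^o\ge w$ have total size at most $C\sqrt{B/w}$. This bound is trivial for $w<1$. Integrating it against $\theta\,dw/(1+\theta w)$ gives

$$\langle\log(1+\theta\varsigma^o)\rangle\le C\sqrt{\theta B}.$$

By (10), $Q(\theta)\ge c$ for $\theta\le c/B$. Then (9) yields $\eta(1+s\eta)^a\ge c$. For $s\ge1$ this implies $\eta\ge cs^{-a/(1+a)}$.

For the last assertion, choose $\sigma^{2a/(1+a)}$ to be a large constant times $\delta$, so that $E^*\ge\delta$. ∎

Propositions 3 and 4 establish (1). For Gaussian blocks, the converse extends to the true posterior.

**Proposition 5.** *For every Gaussian block design, $\liminf_N\mathcal H(s)\ge\widehat{\mathcal H}$.*

*Proof.* We have

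$$N\mathcal H=Nh_0+I(\mathbf x;\mathbf y\mid\mathbf b,\mathbf A)-I(\mathbf x;\mathbf y\mid\mathbf A).$$

The first information is $\mathsf E\log\det(\mathbf I+s\mathbf A_{\mathbf b}\mathbf A_{\mathbf b}^*)$, where $\mathbf A_{\mathbf b}$ consists of the active columns. By the deterministic equivalent for Gaussian variance profiles [15], after division by $N$ it tends to

$$\langle\rho\log(1+\varsigma^o)-\varsigma^ou(\varsigma^o)\rangle+\sum_qm_q\log(s/t_q),$$

with $t_q$ taken at the oracle fixed point. This equals $U_o(\varsigma^o,s)$.

For the second information we interpolate, in the spirit of [16], now taking $t_q$ at $\varsigma^*$. At time $\nu\in[0,1]$, observe a Poisson number of rows of type $q$, with mean $\nu Nm_q$. Also observe each entry of block $p$ through a scalar channel of signal-to-noise ratio $(1-\nu)\varsigma_p^*$.

Let $X_q=N^{-1}\sum_nJ_{q,p(n)}\mathsf E\,\mathrm{Var}(x_n\mid\text{observations})$, where $p(n)$ is the block of column $n$. By the Gaussian entropy bound and Jensen's inequality, a fresh row of type $q$ adds information at most $\log(1+sX_q)$. Since $\varsigma_p^*=\sum_qm_qt_qJ_{q,p}$, the derivative of the information per entry is at most

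$$\sum_qm_q\big[\log(1+sX_q)-t_qX_q\big]\le\sum_qm_q\big[\log(s/t_q)-1+\sigma^2t_q\big]=\Gamma,$$

where the last equality is (3). The Poisson fluctuations cost $o(N)$, because each row carries bounded information. Hence

$$I(\mathbf x;\mathbf y\mid\mathbf A)/N\le\langle i(\varsigma^*)\rangle+\Gamma+o(1)=U(\varsigma^*,s)+o(1).\qquad\blacksquare$$

The same exponent $a$ constrains every matrix, at every finite size.

**Proposition 6.** *Let $\mathbf A$ be deterministic or random, with $\mathsf EM\le(\rho+\delta)N$ for some $\delta\ge0$, and $\mathsf E\|\mathbf A\|_F^2\le2N$. Then for $\sigma\le1$,*

$$\delta+\mathcal H(s)\ge c\,\sigma^{2a}.$$

*Proof.* Let $\mathbf a_n$ be the columns of $\mathbf A$, and put

$$\varsigma_n(s)=\mathbf a_n^*\Big(s^{-1}\mathbf I+\sum_{j\ne n}b_j\mathbf a_j\mathbf a_j^*\Big)^{-1}\mathbf a_n .$$

Diagonalizing the sum shows that $s\varsigma_n'\le\varsigma_n$. Below, $\mathsf E$ also averages over $n$.

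Given the other $b_j$, the observation is a scalar Gaussian channel for $x_n$ with signal-to-noise ratio $\varsigma_n$. By the chain rule, $\mathcal H\ge\mathsf Eh(\varsigma_n)$.

By [13], $s\,\partial_sI(\mathbf x;\mathbf y\mid\mathbf A)$ is $s$ times the minimum MSE for $\mathbf A\mathbf x$. This is at most $\mathsf EM$, as the estimate $\mathbf y$ shows. By the Schur complement formula,

$$s\,\partial_sI(\mathbf x;\mathbf y\mid\mathbf b,\mathbf A)=\mathsf E\,\mathrm{tr}\big[\mathbf I-(\mathbf I+s\mathbf A_{\mathbf b}^*\mathbf A_{\mathbf b})^{-1}\big]=N\big(\rho-\mathsf Eu(\varsigma_n)\big).$$

Therefore

$$-s\mathcal H'\le\delta+\mathsf Eu(\varsigma_n). \tag{11}$$

Put $V=\mathcal H+\mathsf E\psi(\varsigma_n)$. Since $\psi'\le0$, (5) gives

$$s\,\partial_s\psi(\varsigma_n)\ge\varsigma_n\psi'(\varsigma_n)=-(\phi+a\psi)(\varsigma_n).$$

Consequently,

$$aV+sV'\ge a\big(\mathcal H-\mathsf Eh(\varsigma_n)\big)-\delta\ge-\delta .$$

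So $s^a(V+\delta/a)$ is nondecreasing. At $s=1$ we have $\mathsf E\varsigma_n\le2$, so $V(1)\ge h_0/3$ by (4) and Jensen's inequality. Finally, $V\le C\mathcal H$ by (4). ∎

**Proposition 7.** *Let $0<\delta\le\delta_0$. Every sequence of matrices with $\limsup\mathsf EM/N\le\rho+\delta$ and $\limsup\mathsf E\|\mathbf A\|_F^2/N\le1$ satisfies*

$$\zeta\ge c\,\delta^{1-1/a}\,\log^{-1/a}(1/\delta).$$

*Every Gaussian block design of rate at most $\rho+\delta$ satisfies*

$$\zeta\ge c\,\delta^{-1/a}\,\log^{-1-1/a}(1/\delta).$$

*Proof.* Assume $\zeta<\infty$. The quantity $\mathsf Eu(\varsigma_n)$ is the oracle's MSE, so it is at most $\mathsf M(s)$. Taking $s=1$ gives $\zeta\ge\rho/3$.

Put $s_1=\zeta/\delta\ge1$ and $s_2=\zeta/\delta^3$. On $[s_1,s_2]$ we have $\mathsf M\le\delta+o(1)$, so (11) gives

$$\mathcal H(s_1)\le\mathcal H(s_2)+4\delta\log(1/\delta)+o(1).$$

Let $\mathbf r=\sqrt\lambda\,\mathbf x+\mathbf z'$, with fresh noise and $\lambda=\delta^{-2}$. Then

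$$N\mathcal H(s_2)\le I(\mathbf x;\mathbf r\mid\mathbf y,\mathbf A)+H(\mathbf b\mid\mathbf r)\le N\lambda\mathsf M(s_2)+Nh(\lambda)\le N(C\delta+o(1)).$$

Thus $\limsup_N\mathcal H(s_1)\le C\delta\log(1/\delta)$. Proposition 6 at $s_1$ gives the first bound. Propositions 4 and 5 give the second. ∎

## IV. Discussions

Take $\rho=0.4$, the density used in [1]. A rough numerical quadrature, not used in any proof, gives $a\approx0.29$. The best block designs then have sensitivity of order $\delta^{-3.5}$, and their threshold approaches $\rho$ like $\sigma^{0.45}$. No matrix of bounded power has sensitivity below about $\delta^{-2.5}$.

The line $\alpha_{\sf c}(\sigma)$ of [1] approaches $\rho$ much more slowly. For a single orthogonal block with $J=1$,

$$U=i+(1-\alpha)\log(1-D)+\alpha\log(1-D+s\,\mathsf{mmse}),$$

and $\varsigma^*\le s$. If $\delta\to0$ and $\varsigma^*\to\infty$, then $U(\varsigma^*,s)\le U(0,s)$ forces

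$$\delta\log s\ge\rho\log(1/\rho)-o(1).$$

Unequal column powers therefore take BP below $\alpha_{\sf c}(\sigma)$ once the noise is small enough. We have not optimized constants, and we claim no gain at the noise levels plotted in [1].

Equation (3) explains the power law. A block at signal-to-noise ratio $\varsigma$ uses a share $D(\varsigma)$ of the measurements. This share starts at zero, rises above $\rho$, and returns to $\rho$ as the block is decoded. Blocks near the peak must borrow from blocks that have not yet started. The root $a$ is the tail exponent at which borrowing and lending balance at every scale.

Orthogonality enters the converse only through the correction $\xi$. Step 3 shows that this correction cannot help after averaging over scales. Within the formulas of [1], the advantage of optimized orthogonal blocks over optimized Gaussian blocks is thus at most a constant factor in the threshold (1).

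Two gaps remain. For orthogonal blocks, the sharp converse concerns the formulas of [1], whose exactness we have not proved. For arbitrary matrices, the upper and lower bounds on $\zeta$ differ by one power of $\delta$, apart from logarithms.

## V. Conclusion

We have determined the order of the lowest noisy threshold of bounded-power block designs in the free entropy of [1], for complex Bernoulli-Gaussian signals. It is $\sigma^{2a/(1+a)}$ above $\rho$, for orthogonal and Gaussian blocks alike. A partial DFT matrix with power-law column gains attains the corresponding noise sensitivity $O(\delta^{-1/a})$. The exponent is optimal for the true Bayes error of Gaussian block designs, and is within one of the best possible for any matrix of bounded power.
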